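# Learning the Topology of a Heat Schrödinger Bridge from Its Two Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

A topological Schrödinger bridge matches two signal distributions while staying close to a stochastic heat diffusion driven by a Laplacian $L$. We ask which $L$ makes the bridge cheapest, and whether the two marginals reveal it. The noise level is known throughout, and generators are symmetric and time-independent.

For generators with spectrum in $[0,\rho]$ and marginals with finite second moments, we compare the bridge cost with an explicit loss that is convex in $e^L$ and uses only two second-moment matrices. The comparison has a sharp constant $\kappa(\rho)\le e^\rho$, independent of the dimension, the noise level and the marginals. Over any compact class of such generators, minimizing the loss gives a reference within a factor $\kappa(\rho)$ of the best one, without solving a bridge. If the marginals are two snapshots of a heat diffusion, they determine its generator for every initial law with finite second moments.

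For marginals with sub-Gaussian coordinates, a fixed known diffusion rate and bounded degrees, we give a polynomial-time algorithm that uses $O(\log n)$ unpaired samples, where $n$ is the signal dimension. It finds a graph, or the top simplices of a complex over a known skeleton, whose bridge cost is within a constant factor of optimal. If the data come from heat diffusion on such a complex, it recovers the complex exactly. The constants are exponential in $\rho$. Already for graphs, $\Omega(\log n)$ samples are necessary, and an approximation factor of $1.1$ can require $e^{\Omega(n)}$ samples.

## 1 Introduction

The Schrödinger bridge (SB) between two distributions is the process that joins them and is closest in relative entropy to a reference process (Léonard, 2014). The optimal value is the control energy needed to steer the reference from one distribution to the other. It measures how much of the observed change the reference leaves unexplained.

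For signals on graphs and simplicial complexes, Yang (2025) introduced the *topological Schrödinger bridge problem* ($\mathcal T$SBP). Its reference is a linear diffusion built from a graph or Hodge Laplacian. That work solves the Gaussian case and finds experimentally that topological references improve on Euclidean ones. Wyrwal et al. (2026) carry the construction over to flow matching.

In these models the topology is an input. Yang tunes the diffusion rate by grid search and proposes learnable convolutions as a future direction. Learning the reference faces two obstacles. Evaluating one candidate means solving a high-dimensional bridge. Moreover, the data are two unpaired sets of signals, so no transition is ever observed. We overcome both obstacles for symmetric, time-independent generators with a known noise level.

**(i)** We prove a *sharp comparison inequality* between the $\mathcal T$SBP cost and an explicit *snapshot loss* (Theorem 2). It holds for all marginals with finite second moments and all generators with spectrum in $[0,\rho]$. A convex program then selects a reference whose cost is within a factor $\kappa(\rho)$ of the optimum. For example, $\kappa(1)<1.72$.

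**(ii)** We show that *two snapshots of a heat diffusion determine its generator*, for every initial law with finite second moments (Theorem 6). For spectra in $[0,\rho]$, the bridge cost of a wrong generator is at least a $1/\kappa(\rho)$ fraction of the relative entropy that paired observations would provide.

**(iii)** We give a *polynomial-time algorithm that learns a bounded-degree complex* over a known skeleton from $O(\log n)$ unpaired samples (Theorem 8). It needs a fixed known diffusion rate and sub-Gaussian coordinates, and its constants are exponential in $\rho$. The data may be multimodal and arbitrarily correlated, and need not come from a diffusion. The output is optimal up to a constant factor, and exact when the model is correct. The order $\log n$ is optimal, and the factor cannot in general be brought to $1.1$ with subexponentially many samples (Theorem 9).

**Notations.** We write $\langle U,V\rangle=\operatorname{tr}(U^\top V)$ and $|x|_U^2=x^\top Ux$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The sum of the absolute entries is $\|\cdot\|_1$, the largest absolute entry is $\|\cdot\|_{\max}$, and the largest absolute row sum is $\|\cdot\|_{\rm row}$. For $\rho>0$, let $\mathcal S_\rho$ be the set of symmetric $n\times n$ matrices with $0\preceq L\preceq\rho I$. The marginals $\nu_0,\nu_1$ on $\mathbb R^n$ always have finite second moments, and $\Sigma_i=\int xx^\top d\nu_i$.

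## 2 Background

### 2.1 Topological Schrödinger bridges

Fix $g>0$. For a symmetric $L$, let $\mathbb Q_L$ be the law of
$$dY_t=-LY_t\,dt+g\,dW_t,\qquad Y_0\sim\nu_0,\qquad 0\le t\le1. \tag{1}$$
This is the reference $\mathcal T\mathrm{SHeat}_{\rm BM}$ of Yang (2025), with the diffusion rate absorbed into $L$. Other time horizons reduce to this one by rescaling $L$ and $g$. The Euclidean reference is $L=0$. The transition kernel is
$$q_L(\cdot\,|x)=\mathcal N\big(e^{-L}x,\ g^2k(L)\big),\qquad k(\lambda)=\int_0^1e^{-2t\lambda}dt .$$
We put $p(\lambda)=1/k(\lambda)=\lambda+\lambda\coth\lambda$. The second-moment matrix of $Y_1$ is
$$\Phi(L)=e^{-L}\Sigma_0e^{-L}+g^2k(L).$$

The *bridge cost* of $L$ is
$$J(L)=\inf\{D_{\rm KL}(\mathbb P\,\|\,\mathbb Q_L):\ \mathbb P_0=\nu_0,\ \mathbb P_1=\nu_1\}\in[0,\infty].$$
By disintegration (Léonard, 2014),
$$J(L)=\inf_\pi J_\pi(L),\qquad J_\pi(L)=D_{\rm KL}(\pi\,\|\,\nu_0\otimes q_L),$$
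where $\pi$ ranges over couplings of $\nu_0$ and $\nu_1$. By data processing, $J(L)=0$ exactly when (1) carries $\nu_0$ to $\nu_1$.

### 2.2 Learning dynamics and topology

References are commonly learned by alternating between solving bridges and refitting the drift (Guan et al., 2024; Shen et al., 2025; Zhang & Stumpf, 2025). Identifiability from time marginals has been studied for linear SDEs (Guan et al., 2024), gradient SDEs (Hashimoto et al., 2016; Guan et al., 2025) and general autonomous SDEs (arXiv:2612.19814). These works treat wider classes of dynamics than (1), and several also estimate the noise. We know of no earlier result that identifies (1) from two marginals at a fixed gap with an arbitrary initial law. Nor do we know of an earlier dimension-free approximation guarantee for the best reference between arbitrary marginals.

The noise-free version of our identification problem is classical. For positive definite $\Sigma_0,\Sigma_1$, the equation $A\Sigma_0A=\Sigma_1$ has one positive definite solution, the Gaussian optimal transport map. Its inverse minimizes $\operatorname{tr}(M\Sigma_1)+\operatorname{tr}(M^{-1}\Sigma_0)$ (Olkin & Pukelsheim, 1982; Bhatia et al., 2019). Shafipour et al. (2021) use this equation to identify graph filters. The objective is the quadratic case of the transport semi-dual, which has been used for estimation and model selection (Hütter & Rigollet, 2021; Vacher & Vialard, 2022). Our loss adds one spectral term to it.

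Logarithmic sample bounds for network recovery are known from trajectories (Bento et al., 2010) and from samples of a Gaussian graphical model (Ravikumar et al., 2011). Both results assume incoherence conditions, which we do not need. Inferring triangles from edge flows was studied by Barbarossa & Sardellitti (2020).

## 3 The Reference Selection Problem

Given a class $\mathcal L\subset\mathcal S_\rho$, we want to minimize $J$ over $\mathcal L$. Let $\operatorname{Shi}(\lambda)=\int_0^\lambda \sinh(s)\,ds/s$. We define the *snapshot loss*
$$\mathcal E(L)=\frac1{2g^2}\operatorname{tr}\big(e^{L}\Sigma_1+e^{-L}\Sigma_0\big)-\frac12\operatorname{tr}\operatorname{Shi}(L). \tag{2}$$

To see where it comes from, note that $-\log q_L(y|x)$ weights the residual $y-e^{-L}x$ by $p(L)$. The cross term in $x$ and $y$ then depends on $L$, so comparing two likelihoods requires a coupling. With the weight $e^L$ instead,
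$$|y-e^{-L}x|^2_{e^L}=|y|^2_{e^L}+|x|^2_{e^{-L}}-2x^\top y , \tag{3}$$
and the cross term is the same for every $L$. The last term of (2) removes the bias caused by the noise, as the following lemma shows.

**Lemma 1 (Convexity).** *Let $L,L'$ be symmetric and $T=e^{L'}-e^L$. Then*
$$\mathcal E(L')-\mathcal E(L)=\frac1{2g^2}\langle T,\Sigma_1-\Phi(L)\rangle+B,$$
*where $B>0$ unless $L=L'$. As a function of $M=e^L$, the loss is strictly convex, with gradient $(\Sigma_1-\Phi(L))/2g^2$. If $L,L'\in\mathcal S_\rho$, then*
$$e^{-3\rho}N_L(T)\le B\le N_L(T),\qquad N_L(T)=\frac1{2g^2}\langle T^2,e^{-L}\Sigma_0e^{-L}\rangle+\frac14\|T\|_F^2 .$$

The proof is in Appendix A. Our main result relates this loss to the bridge cost. Set
$$\kappa=\kappa(\rho)=\frac{e^\rho}{p'(\rho)}=\frac{e^\rho}{1+\coth\rho-\rho/\sinh^2\rho}.$$
It satisfies $e^\rho/2\le\kappa\le e^\rho$, and $\kappa=1+\rho/3+O(\rho^2)$ as $\rho\to0$.

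**Theorem 2 (Comparison inequality).** *Let $\nu_0,\nu_1$ have finite second moments, and let $g>0$. For all $L,L'\in\mathcal S_\rho$,*
$$J(L')+\mathcal E(L)-\mathcal E(L')\ \le\ \kappa(\rho)\,J(L). \tag{4}$$
*The same holds with $J_\pi$ in place of $J$, for every coupling $\pi$. For each $\rho$, the constant $\kappa(\rho)$ in (4) is the smallest possible.*

*Proof outline.* The full proof is in Appendix B.

1. By (3), the difference of the two sides for a fixed $\pi$ is a negative conditional entropy plus the mean of a quadratic function. The Gibbs variational principle bounds it below by a Gaussian integral.
2. This integral involves the determinant of the sum of a function of $L$ and a function of $L'$. The choice of $\kappa$ makes both functions nonnegative and nondecreasing. Fiedler's inequality then reduces the problem to scalars, although $L$ and $L'$ need not commute.
3. The scalar inequality follows from the sign of one derivative. ∎

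**Corollary 3 (Near-optimal references).** *Let $\mathcal L\subset\mathcal S_\rho$ be compact and nonempty, and let $\bar L$ minimize $\mathcal E$ over $\mathcal L$. Put $\mathcal G(L)=\mathcal E(L)-\mathcal E(\bar L)$. For every $L\in\mathcal L$,*
$$\kappa^{-1}\big(J(\bar L)+\mathcal G(L)\big)\ \le\ J(L)\ \le\ \kappa J(\bar L)+\mathcal G(L).$$
*In particular, $J(\bar L)\le\kappa\inf_{\mathcal L}J$. For $\mathcal L=\mathcal S_\rho$, the matrix $e^{\bar L}$ solves a strictly convex program over $\{I\preceq M\preceq e^\rho I\}$.*

*Proof.* Apply (4) to the pairs $(L,\bar L)$ and $(\bar L,L)$, and use Lemma 1. ∎

Up to the factor $\kappa$, the cost of a reference is therefore a sum of two terms. The first is common to the whole class. The second contains all the dependence on the topology and is determined by $\Sigma_0$ and $\Sigma_1$. No closeness to Gaussianity is assumed.

**Example 4 (Learnable convolutions).** Fix a Hodge Laplacian $L_0$, and consider all generators $f(L_0)$ with $0\le f\le\rho$. Let $s_i(\lambda)$ be the average power of $\nu_i$ on the eigenspace of $\lambda$, and suppose $s_1(\lambda)>0$. The loss separates over eigenspaces. Its minimizer $f(\lambda)$ is the root $z$ of
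$$s_1(\lambda)=e^{-2z}s_0(\lambda)+g^2k(z),$$
clipped to $[0,\rho]$. Thus two power spectra determine a $\kappa$-optimal convolution in this class.

**Remark 5 (Symmetry is needed).** Let $\nu_0$ be uniform on $\{\pm1\}^2$. Obtain $\nu_1$ by rotating it through an angle $\vartheta\in[0,\pi/2)$ and adding $\mathcal N(0,g^2I)$ noise. For each $\vartheta$, a skew-symmetric drift has cost zero, but no drift has cost zero for two angles. The second moments do not depend on $\vartheta$. So among nonsymmetric drifts, no rule based on $\Sigma_0,\Sigma_1$ achieves a finite approximation factor.

## 4 Marginals Generated by Heat Diffusion

We now consider the case where some reference explains the data exactly.

**Theorem 6 (Two snapshots suffice).** *Fix $g>0$.*

*(i) For every $\Sigma_0\succeq0$, the map $\Phi$ is a bijection from the symmetric matrices onto the positive definite matrices.*

*(ii) Suppose that (1) with a symmetric generator $L^\star$ carries $\nu_0$ to $\nu_1$. Then $L^\star$ is the only symmetric zero of $J$ and the only symmetric minimizer of $\mathcal E$.*

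*(iii) If in addition $L^\star,L\in\mathcal S_\rho$, then*
$$\kappa^{-1}D\le J(L)\le D,\qquad D=D_{\rm KL}(\nu_0\otimes q_{L^\star}\,\|\,\nu_0\otimes q_L).$$

*Proof.* (i) Clearly $\Phi(L)\succ0$. Let $\Sigma_1\succeq sI$ with $s>0$, and let $\lambda_i$ be the eigenvalues of $L$. Then
$$2\mathcal E(L)\ge\sum_i\big(se^{\lambda_i}/g^2-\operatorname{Shi}\lambda_i\big),$$
and each summand tends to $+\infty$ as $\lambda_i\to\pm\infty$. So $\mathcal E$ attains its minimum. By Lemma 1, it has exactly one critical point, and the critical point equation is $\Phi(L)=\Sigma_1$.

(ii) If $J(L)=0$, then $\Phi(L)=\Sigma_1=\Phi(L^\star)$. Both claims now follow from (i) and its proof.

(iii) The coupling $\pi^\star=\nu_0\otimes q_{L^\star}$ has $J_{\pi^\star}(L^\star)=0$ and $J_{\pi^\star}(L)=D$. Hence $J(L)\le D$. Theorem 2 for $\pi^\star$ and the pair $(L^\star,L)$ gives $D\le\mathcal E(L)-\mathcal E(L^\star)$. By (4), this is at most $\kappa J(L)$. ∎

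The initial law may be singular, for example a law on curl-free flows or a point mass. The quantity $D$ measures how well *paired* observations distinguish $L^\star$ from $L$. Part (iii) says that optimizing over an unknown pairing reduces it by at most the factor $\kappa$. Taking $L=0$ shows that the Euclidean bridge costs at least $\|I-k(L^\star)\|_F^2/4\kappa$, while the correct topological bridge costs nothing.

Applied to covariances, part (i) also complements the Gaussian formula of Yang (2025). Any two nondegenerate Gaussians are joined in unit time by exactly one autonomous diffusion $dY=(w-LY)dt+g\,dW$ with $L$ symmetric, though possibly indefinite. The covariances determine $L$. The means then determine $w$, because $\int_0^1e^{-tL}dt$ is invertible.

**Conditioning.** Without noise, an eigenvalue near $\rho$ affects the second snapshot only through a factor $e^{-\rho}$, so recovering it is exponentially ill-conditioned. With noise, the conditioning is polynomial.

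**Proposition 7.** *There is a universal $C$ such that, for all $L,L'\in\mathcal S_\rho$ and $\Sigma_0\succeq0$,*
$$\|L-L'\|_F\le C(1+\rho)^6\Big(1+\frac{\|\Sigma_0\|}{g^2}\Big)^2\,\frac{\|\Phi(L)-\Phi(L')\|_F}{g^2}.$$

The proof is in Appendix C.

## 5 From the Snapshot Loss to Learning a Complex

Let signals live on the $n$ oriented $d$-simplices of a known $d$-dimensional complex, with down Laplacian $L_{\rm down}$. The unknown is the set of $(d+1)$-simplices. For $d=0$ we have $L_{\rm down}=0$, and the task is to learn a graph from node signals. For $d=1$ the task is to learn the triangles from edge flows.

A *candidate* is a $(d+1)$-simplex $\tau$ whose $d$-faces are all present. Its boundary is $\partial\tau\in\{0,\pm1\}^n$. Two distinct $d$-simplices lie in at most one candidate, so there are at most $n^2$ candidates. Fix $\Delta\ge1$. A set $\mathcal F$ of candidates is *admissible* if each $d$-simplex is a face of at most $\Delta$ of its members. For a known rate $c>0$, put
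$$L_{\mathcal F}=c\Big(L_{\rm down}+\sum_{\tau\in\mathcal F}\partial\tau\,\partial\tau^\top\Big),\qquad \rho=c\big(\|L_{\rm down}\|_{\rm row}+(d+2)\Delta\big).$$
For admissible $\mathcal F$ we have $\|L_{\mathcal F}\|_{\rm row}\le\rho$. Hence $L_{\mathcal F}\in\mathcal S_\rho$, and $e^{L_{\mathcal F}}$ belongs to the convex set
$$\mathcal M=\{M=M^\top:\ I\preceq M\preceq e^\rho I,\ \|M\|_{\rm row}\le e^\rho\}.$$

**Algorithm.** Given $m$ independent samples from each marginal, let $\widehat{\mathcal E}$ be (2) with the empirical second moments. Set
$$R=\frac{4(1+(d+2)\Delta)}{c^2},\qquad \epsilon=\frac{e^{-6\rho}}{64Rc(d+2)^2},\qquad \gamma=2e^{2\rho}\epsilon,\qquad \zeta=\frac{e^{-3\rho}}{64R}.$$
Start from $\mathcal F_0=\emptyset$ and perform $\lceil\log_2(4n^2)\rceil$ rounds. Round $j$ has three steps.

1. *Fit.* Find $\tilde M\in\mathcal M$ that minimizes $\widehat{\mathcal E}(\log M)+\gamma\|M-e^{L_{\mathcal F_j}}\|_1$ up to an additive error $\zeta$. Let $\tilde L=\log\tilde M$.
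2. *Round.* For each candidate $\tau$, fix two of its faces $a\ne b$. Keep $\tau$ if $(\partial\tau)_a(\partial\tau)_b(\tilde L/c-L_{\rm down})_{ab}>1/2$.
3. *Prune.* Simultaneously discard all kept candidates that have a face lying in more than $\Delta$ kept candidates. The remainder is $\mathcal F_{j+1}$.

The output $\widehat{\mathcal F}$ is the last iterate, and it is admissible. Repeating a penalized fit is in the spirit of multi-stage convex relaxation (Zhang, 2010). Here the penalty is recentered at the current complex, so its bias is proportional to the number of remaining errors.

**Theorem 8 (Learning a complex).** *Let $\sigma\ge1$. Suppose that each coordinate $\xi$ of $\nu_0$ and $\nu_1$ satisfies $\mathbb E\exp(\xi^2/g^2\sigma^2)\le2$. Let $m\ge C\sigma^4\epsilon^{-2}\log(2n/\delta)$, where $C$ is universal. With probability at least $1-\delta$, the following hold.*

*(i) For every admissible $\mathcal F$,*
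$$|\widehat{\mathcal F}\,\triangle\,\mathcal F|\le64Re^{7\rho}\,J(L_{\mathcal F}).$$
*In particular, if (1) with generator $L_{\mathcal F}$ carries $\nu_0$ to $\nu_1$, then $\widehat{\mathcal F}=\mathcal F$.*

*(ii) $J(L_{\widehat{\mathcal F}})\le C'\min_{\mathcal F}J(L_{\mathcal F})$, where the minimum is over admissible sets and $C'$ depends only on $\sigma,c,d,\Delta,\rho$.*

*(iii) If $0<\eta\le1$ and also $m\ge C'\eta^{-2}\log(2n/\delta)$, then an exact minimizer of $\widehat{\mathcal E}$ over admissible sets has cost at most $(\kappa+\eta)\min_{\mathcal F}J(L_{\mathcal F})$.*

*Proof outline.* Theorem 2 bounds the effect of model error by $J(L_{\mathcal F})$, and Lemma 1 provides curvature even though the empirical moments may have low rank. Each round therefore halves the number of errors, up to a multiple of $J(L_{\mathcal F})$. The full proof is in Appendix D. ∎

**Complexity.** Step 1 is a convex program by Lemma 1. With the ellipsoid method and fixed $c,d,\Delta,\rho$, the algorithm takes polynomially many real arithmetic operations, scalar function evaluations and eigendecompositions. We do not claim that the minimizer in (iii) can be found efficiently.

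The next result, proved in Appendix E, shows that both the logarithm and the constant factor are needed.

**Theorem 9 (Lower bounds).** *Let $d=0$ and $g=1$. Consider estimators that output an admissible graph and succeed with probability at least $2/3$ on every pair of marginals allowed by Theorem 8.*

*(i) For $\sigma\ge2$, achieving any finite approximation factor requires*
$$m\ge c^{-2}\Big(\tfrac23\log\tbinom n2-\log2\Big).$$
*The same bound holds for exact recovery from $m$ complete trajectories.*

*(ii) Let $c=1$, $\Delta=2$, and let $\sigma$ be a sufficiently large universal constant. For large $n$ divisible by $3$, achieving the factor $1.1$ requires $m\ge e^{\Omega(n)}$.*

## 6 Discussion and Conclusion

**On other references.** Appendix B proves the comparison inequality for a wider family of Gaussian kernels. This family includes the variance exploding and variance preserving references of Yang (2025). The loss and the constants then depend on the schedule, and the constants remain independent of the dimension and the marginals.

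**On the noise level.** By Theorem 6(i), every value of $g$ is consistent with a given pair of nondegenerate centered Gaussians. So $g$ cannot be identified without further structure. One known harmonic vector is enough. If $L^\star v=0$ and $|v|=1$, then $g^2=v^\top(\Sigma_1-\Sigma_0)v$. For weighted graph Laplacians the constant vector is harmonic, so two snapshots determine the noise level as well as the weights.

**On scope.** We judge a reference by the optimal value of its bridge problem. We make no claim about the sample quality of a trained policy network, and we do not treat nonlinear references or evolving complexes. The sample bound in Theorem 8 is exponential in $\rho$. In view of Proposition 7, it is natural to ask for an efficient algorithm using $\operatorname{poly}(\rho)\log n$ samples when $\|\Sigma_0\|/g^2$ is bounded. We leave this open.

**Conclusion.** For symmetric heat references with bounded spectrum and known noise, the topology can be chosen from the same two marginals that define the bridge. A convex loss finds a near-optimal generator, and it finds the true one when one exists. Under the assumptions of Theorem 8, logarithmically many unpaired samples suffice to do the same for a complex.

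---

## Appendix

**Organization.** Appendices A and B prove Lemma 1 and Theorem 2. Appendix C proves Proposition 7. Appendices D and E prove the statistical bounds. Dividing all signals by $g$ preserves $J$ and $\mathcal E$, so we take $g=1$. We write $A=e^{-L}$ and $M=e^L$, and similarly for primed matrices.

## A Convexity of the Snapshot Loss

Let $L,L'$ have orthonormal eigenpairs $(\lambda_i,u_i)$ and $(\lambda_j',u_j')$. For scalar functions $f_1,f_2$,
$$\operatorname{tr}\big(f_1(L)f_2(L')\big)=\sum_{i,j}(u_i^\top u_j')^2f_1(\lambda_i)f_2(\lambda_j'). \tag{A.1}$$
The weights are nonnegative, so any scalar inequality between sums of such products gives a trace inequality. For instance, a Lipschitz bound on $f$ gives the same Lipschitz bound on $L\mapsto f(L)$ in Frobenius norm.

*Proof of Lemma 1.* Applying the resolvent identity twice gives $A'=A-ATA+ATA'TA$. Hence
$$\operatorname{tr}\big((A'-A)\Sigma_0\big)=-\langle T,A\Sigma_0A\rangle+\langle TA'T,A\Sigma_0A\rangle .$$
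Let $f(x)=-\operatorname{Shi}(\log x)$. Since $e^\lambda k(\lambda)=\sinh(\lambda)/\lambda$,
$$f'(e^\lambda)=-k(\lambda),\qquad f''(e^\lambda)=e^{-\lambda}\int_0^12te^{-2t\lambda}dt>0 .$$
The expansion in the lemma therefore holds with
$$2B=\langle TA'T,A\Sigma_0A\rangle+\big[\operatorname{tr}f(M')-\operatorname{tr}f(M)-\langle f'(M),T\rangle\big].$$
The first term is nonnegative. By (A.1) and Taylor's theorem, the bracket lies between $\frac12(\min f'')\|T\|_F^2$ and $\frac12(\max f'')\|T\|_F^2$, where the extrema are taken over an interval containing the spectra of $M$ and $M'$. This gives strict convexity and the gradient.

If $L,L'\in\mathcal S_\rho$, then $e^{-\rho}I\preceq A'\preceq I$, and $e^{-3\rho}\le f''\le1$ on $[1,e^\rho]$. The bounds on $B$ follow. ∎

## B The Comparison Inequality

### B.1 A general form

We use the following result of Fiedler (1971). If $U,V\succeq0$ have eigenvalues $u_1\le\dots\le u_n$ and $v_1\le\dots\le v_n$, then
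$$\det(U+V)\ge\prod_i(u_i+v_i). \tag{B.1}$$

**Proposition B.1.** *Let $b,p$ be positive $C^1$ functions on $[0,\rho]$ with $p'>0$. Suppose that $b/p$ and $b'/p'$ both take values in $[\kappa_0,\kappa_1]\subset(0,\infty)$. Let $h'=b'/p$. Define $J_\pi$ using the kernel $q_L(\cdot\,|x)=\mathcal N(b(L)^{-1}x,\,p(L)^{-1})$, and let*
$$\mathcal E(L)=\tfrac12\operatorname{tr}\big(b(L)\Sigma_1+b(L)^{-1}\Sigma_0-h(L)\big).$$
*Then for every coupling $\pi$ and all $L,L'\in\mathcal S_\rho$,*
$$\kappa_0J_\pi(L')+\mathcal E(L)-\mathcal E(L')\le\kappa_1J_\pi(L).$$

*Proof.* We may assume $J_\pi(L)<\infty$. We may also increase $\kappa_1$ slightly and pass to the limit afterwards. Put
$$\theta=\kappa_1-\kappa_0,\qquad u=\kappa_1p-b,\qquad v=b-\kappa_0p .$$
Then $\theta>0$, $u>0$, $v\ge0$ and $u+v=\theta p$. Both $u$ and $v$ are nondecreasing.

**Step 1: Reduce to a Gaussian integral.** Write $r_L=y-b(L)^{-1}x$, and define
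$$\ell_L=-\log q_L(y|x)=\tfrac12|r_L|^2_{p(L)}-\tfrac12\log\det p(L)+\tfrac n2\log2\pi,$$
$$e_L=\tfrac12|r_L|^2_{b(L)}-\tfrac12\operatorname{tr}h(L).$$
These functions are $\pi$-integrable. Since $J_\pi(L)<\infty$, the coupling has a conditional density $\pi(y|x)$ whose logarithm is $\pi$-integrable. We have
$$J_\pi(L)=\mathbb E_\pi[\log\pi(Y|X)+\ell_L],\qquad \mathbb E_\pi e_L=\mathcal E(L)-\mathbb E_\pi X^\top Y,$$
and likewise for $L'$. Let $W=\kappa_1\ell_L-\kappa_0\ell_{L'}-e_L+e_{L'}$. Then
$$\begin{aligned}\kappa_1J_\pi(L)-\kappa_0J_\pi(L')-\mathcal E(L)+\mathcal E(L')&=\mathbb E_\pi\big[\theta\log\pi(Y|X)+W\big]\\&\ge-\theta\,\mathbb E\log\int e^{-W(X,y)/\theta}dy .\end{aligned}$$
The inequality is the nonnegativity of the relative entropy of $\pi(\cdot|x)$ with respect to the density proportional to $e^{-W(x,\cdot)/\theta}$. It remains to show that the integral is at most $1$ for every $x$.

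**Step 2: Reduce to scalars.** We have
$$2W=|r_L|^2_{u(L)}+|r_{L'}|^2_{v(L')}+\theta n\log2\pi+Z,$$
where
$$Z=-\kappa_1\log\det p(L)+\kappa_0\log\det p(L')+\operatorname{tr}h(L)-\operatorname{tr}h(L').$$
The first two terms form a nonnegative quadratic function of $y$. If $y_0$ is its minimizer, it is at least $|y-y_0|^2_{u(L)+v(L')}$. Therefore
$$-2\theta\log\int e^{-W/\theta}dy\ \ge\ \theta\log\det\frac{u(L)+v(L')}{\theta}+Z .$$
List the eigenvalues $\lambda_i$ of $L$ and $\lambda_i'$ of $L'$ in increasing order. Because $u$ and $v$ are nondecreasing, (B.1) bounds the right side below by $\sum_i\phi(\lambda_i,\lambda_i')$, where
$$\phi(\lambda,s)=\theta\log\frac{u(\lambda)+v(s)}{\theta}-\kappa_1\log p(\lambda)+\kappa_0\log p(s)+h(\lambda)-h(s).$$

**Step 3: Prove the scalar inequality.** Since $u+v=\theta p$, we have $\phi(\lambda,\lambda)=0$. Since $h'-\kappa_0p'/p=v'/p$,
$$\partial_s\phi(\lambda,s)=\theta\,v'(s)\left[\frac1{u(\lambda)+v(s)}-\frac1{u(s)+v(s)}\right].$$
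This is nonpositive for $s<\lambda$ and nonnegative for $s>\lambda$. Hence $\phi\ge0$. ∎

The proposition applies to $dY=-(c_tL+\frac12\beta_tI)Y\,dt+g_t\,dW$ whenever the coefficients are continuous and $c_t,g_t>0$. In that case
$$b(\lambda)=e^{\int_0^1(c_t\lambda+\beta_t/2)\,dt},\qquad \frac1{p(\lambda)}=\int_0^1g_t^2\,e^{-\int_t^1(2c_s\lambda+\beta_s)\,ds}\,dt .$$
The functions $b,p,b',p'$ are positive and continuous on $[0,\rho]$, so suitable $\kappa_0,\kappa_1$ exist.

### B.2 Proof of Theorem 2

For (1), we have $b=e^\lambda$, $p=\lambda+\lambda\coth\lambda$ and $h=\operatorname{Shi}$. Here $p(0)=p'(0)=1$ and $p'(\infty)=2$. From $1\le\lambda\coth\lambda\le1+\lambda^2/3$ we get
$$0\le p''(\lambda)=\frac{2(\lambda\coth\lambda-1)}{\sinh^2\lambda}\le\frac23 .$$
So $1\le p'\le2$ and $p''<p'$ on $[0,\infty)$. It follows that $b'/p'$ increases from $1$ to $\kappa$ on $[0,\rho]$. Integrating from $b(0)=p(0)=1$ gives $p\le b\le\kappa p$.

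Proposition B.1 with $\kappa_0=1$ and $\kappa_1=\kappa$ gives the inequality for $J_\pi$. Using $J(L')\le J_\pi(L')$ and taking the infimum over $\pi$ gives (4).

For sharpness, take $n=1$, $\nu_0=\delta_0$, $\nu_1=\mathcal N(0,k(\rho))$, $L'=\rho$ and $L=\rho-t$. Then $J(L')=0$. With $z=p(\rho-t)/p(\rho)$, as $t\downarrow0$,
$$J(L)=\tfrac12(z-1-\log z)\sim\frac{p'(\rho)^2}{4p(\rho)^2}t^2 .$$
Also $\mathcal E'(\lambda)=\frac12e^\lambda(k(\rho)-k(\lambda))$, so
$$\mathcal E(L)-\mathcal E(L')\sim\frac{e^\rho p'(\rho)}{4p(\rho)^2}t^2 .$$
The ratio of the second quantity to the first tends to $\kappa$. ∎

## C Proof of Proposition 7

We use the convexity of Appendix A after truncating the weight $e^\lambda$. Let $s=1+\|\Sigma_0\|$ and $\omega=e^{-2}(1+\rho)^{-2}$. Restricting the integral $-k'(\lambda)=\int_0^12te^{-2t\lambda}dt$ to $t\le1/(1+\rho)$ shows that $-k'\ge\omega$ on $[0,\rho]$.

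Set $\eta=(\omega/4s)^2$ and $\psi(\lambda)=(e^{-\lambda}+\eta)^{-1}$. Define
$$U=\psi(L)-\psi(L'),\qquad V=A'-A,\qquad E=\Phi(L')-\Phi(L),\qquad z=\langle U,L-L'\rangle .$$
On $[0,\rho]$ we have $e^{-\lambda}/4\le\psi'\le1/(4\eta)$. By (A.1),
$$\|U\|_F^2\le\frac z{4\eta},\qquad \|V\|_F^2\le4z,\qquad \langle U,k(L')-k(L)\rangle\ge\omega z .$$

Let $P=A+\eta I$ and $P'=A'+\eta I$, so that $U=P^{-1}-P'^{-1}$. The function $M\mapsto\operatorname{tr}(M^{-1}\Sigma_0)$ is convex, so its gradient is monotone:
$$\langle U,\ P'\Sigma_0P'-P\Sigma_0P\rangle\ge0 .$$
Moreover,
$$E=P'\Sigma_0P'-P\Sigma_0P-\eta(V\Sigma_0+\Sigma_0V)+k(L')-k(L).$$
Combining these facts,
$$\langle U,E\rangle\ge\omega z-2\eta s\|U\|_F\|V\|_F\ge(\omega-2s\sqrt\eta)\,z=\omega z/2 .$$
Since $\|U\|_F\le2s\sqrt z/\omega$, we get $\sqrt z\le4s\omega^{-2}\|E\|_F$, and hence $\|V\|_F\le8s\omega^{-2}\|E\|_F$. Finally,
$$\omega\|L-L'\|_F\le\|k(L)-k(L')\|_F\le\|E\|_F+2s\|V\|_F\le17s^2\omega^{-2}\|E\|_F .\qquad∎$$

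## D Proof of Theorem 8

Products of two coordinates are subexponential with norm $O(\sigma^2)$, and $\epsilon\le1$. Bernstein's inequality (Vershynin, 2018, Section 2.8) and a union bound give, with probability at least $1-\delta$,
$$\|\widehat\Sigma_i-\Sigma_i\|_{\max}\le\epsilon,\qquad i=0,1. \tag{D.1}$$
The rest of the argument is deterministic.

Fix an admissible $\mathcal F$. Let $L=L_{\mathcal F}$, and assume $J=J(L)<\infty$, since otherwise there is nothing to prove. Put $M_j=e^{L_{\mathcal F_j}}$, $x_j=|\mathcal F_j\triangle\mathcal F|$ and $\mu=e^{-3\rho}$.

For admissible $\mathcal F'$ with $L'=L_{\mathcal F'}$, Duhamel's formula $e^L-e^{L'}=\int_0^1e^{tL}(L-L')e^{(1-t)L'}dt$, applied with either sign, gives
$$\|e^{\pm L}-e^{\pm L'}\|_1\le e^\rho\|L-L'\|_1\le e^\rho c(d+2)^2|\mathcal F\triangle\mathcal F'| . \tag{D.2}$$

### Step 1: Bound the error of one fit

Let $T=\tilde M-M$, $G=\Sigma_1-\Phi(L)$ and $N=N_L(T)$. Hats denote the corresponding empirical quantities. Since $M\in\mathcal M$, the near-optimality of $\tilde M$ and the triangle inequality give
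$$\widehat{\mathcal E}(\tilde L)-\widehat{\mathcal E}(L)\le2\gamma\|M-M_j\|_1-\gamma\|T\|_1+\zeta . \tag{D.3}$$

By (D.1) and $\|A\|_{\rm row}\le e^\rho$, we have $\|A(\widehat\Sigma_0-\Sigma_0)A\|_{\max}\le e^{2\rho}\epsilon$. Also $\|T^2\|_1\le\|T\|_{\rm row}\|T\|_1\le2e^\rho\|T\|_1$. Hence
$$\tfrac12|\langle T,\widehat G-G\rangle|\le e^{2\rho}\epsilon\|T\|_1,\qquad |\widehat N-N|\le e^{3\rho}\epsilon\|T\|_1 .$$
Lemma 1 applies to the empirical measures. Together with these bounds it yields
$$\widehat{\mathcal E}(\tilde L)-\widehat{\mathcal E}(L)\ge\tfrac12\langle T,G\rangle+\mu N-\gamma\|T\|_1 . \tag{D.4}$$

To control $\langle T,G\rangle$, let $L_t=\log(M+tT)$, which lies in $\mathcal S_\rho$ for $0\le t\le1$. Theorem 2, the bound $J(L_t)\ge0$ and Lemma 1 give
$$-\kappa J\le\mathcal E(L_t)-\mathcal E(L)\le\tfrac t2\langle T,G\rangle+t^2N .$$
Taking $t=\mu/2$ gives $\frac12\langle T,G\rangle\ge-\frac\mu2N-\frac{2\kappa}\mu J$. With (D.3) and (D.4), this implies
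$$\tfrac\mu2N\le\tfrac{2\kappa}\mu J+2\gamma\|M-M_j\|_1+\zeta .$$

The logarithm is $1$-Lipschitz on $[1,\infty)$, so $\|\tilde L-L\|_F^2\le\|T\|_F^2\le4N$. Using $\kappa\le e^\rho$, (D.2) and the values of $\epsilon,\gamma,\zeta$, we obtain
$$R\|\tilde L-L\|_F^2\le16Re^{7\rho}J+\tfrac12x_j+\tfrac18 . \tag{D.5}$$

### Step 2: Round, prune and iterate

Evaluated at $L$, the rounding statistic of a candidate $\tau$ equals $\mathbf 1\{\tau\in\mathcal F\}$. Distinct candidates use distinct matrix entries. So the number $w$ of rounding errors is at most $4\|\tilde L-L\|_F^2/c^2$.

A face lying in more than $\Delta$ kept candidates lies in a wrongly kept one. There are at most $(d+2)w$ such faces, and each causes at most $\Delta$ members of $\mathcal F$ to be discarded. Thus
$$x_{j+1}\le(1+(d+2)\Delta)\,w\le R\|\tilde L-L\|_F^2 .$$
We iterate (D.5), starting from $x_0\le n^2$. The final error $x$ satisfies $x\le32Re^{7\rho}J+\frac12$. Since $x$ is an integer, either $x=0$ or $\frac12\le x/2$. In both cases $x\le64Re^{7\rho}J$, which proves (i).

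### Step 3: Compare the bridge costs

Let $L'=L_{\widehat{\mathcal F}}$ and $U=L'-L$. Then $\|U\|\le\rho$ and $\|U\|_{\rm row}\le2\rho$.

Take $\mathbb P$ with marginals $\nu_0,\nu_1$ and $K=D_{\rm KL}(\mathbb P\|\mathbb Q_L)<\infty$. By Girsanov's theorem under finite entropy (Léonard, 2012), under $\mathbb P$ there are an adapted control $Z$ and a Brownian motion $W$ with
$$dX_t=(-LX_t+Z_t)\,dt+dW_t,\qquad K=\tfrac12\,\mathbb E\int_0^1|Z_t|^2dt .$$
Relative to the equivalent measure $\mathbb Q_{L'}$, the control is $Z_t+UX_t$.

Write $X_t=X_t^0+\int_0^te^{-(t-s)L}Z_s\,ds$, where $X^0$ solves (1). The second-moment matrix $S_t$ of $X_t^0$ satisfies $\|S_t\|_{\max}\le\sigma^2e^{2\rho}+1$. The integral has mean square at most $2K$. Hence
$$\mathbb E|UX_t|^2\le2\langle U^2,S_t\rangle+4\rho^2K\le4\rho(\sigma^2e^{2\rho}+1)\|U\|_1+4\rho^2K .$$
Now $D_{\rm KL}(\mathbb P\|\mathbb Q_{L'})\le2K+\int_0^1\mathbb E|UX_t|^2dt$. Taking the infimum over $\mathbb P$ gives
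$$J(L')\le(2+4\rho^2)J+4\rho(\sigma^2e^{2\rho}+1)\|U\|_1 .$$
By (D.2) and part (i), $\|U\|_1\le64Rc(d+2)^2e^{7\rho}J$. Choosing $\mathcal F$ optimal proves (ii).

### Step 4: The exact empirical minimizer

With the larger sample size, (D.1) holds with some $\epsilon'\le\epsilon$ that is as small a constant multiple of $\eta$ as we wish. Let $\mathcal F'$ minimize $\widehat{\mathcal E}$ over admissible sets. Put $L'=L_{\mathcal F'}$ and $J'=J(L')$, which is finite by Theorem 2.

Part (i) and the triangle inequality give $|\mathcal F\triangle\mathcal F'|\le64Re^{7\rho}(J+J')$. Since $\widehat{\mathcal E}(L')\le\widehat{\mathcal E}(L)$, (D.2) gives
$$\mathcal E(L')-\mathcal E(L)\le\tfrac{\epsilon'}2\big(\|M-M'\|_1+\|A-A'\|_1\big)\le C_1\epsilon'(J+J'),$$
where $C_1=64Rc(d+2)^2e^{8\rho}$. By Theorem 2, $J'\le\kappa J+C_1\epsilon'(J+J')$. Rearranging proves (iii). ∎

## E Proof of Theorem 9

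**Part (i).** Take $\nu_0=\delta_0$. Let the true graph consist of one uniformly chosen edge, with generator $L$, and let $\nu_1$ be produced by (1). The coordinates are centered Gaussians of variance at most $1$, so $\sigma=2$ is allowed. The optimal cost is zero. By Theorem 6, any finite approximation factor forces exact recovery.

The matrix $L$ has one nonzero eigenvalue, equal to $2c$. Therefore
$$D_{\rm KL}(\mathbb Q_L\|\mathbb Q_0)=\tfrac12\int_0^1\mathbb E|LY_t|^2dt\le\tfrac12\int_0^14c^2t\,dt=c^2 ,$$
where $\mathbb Q_0$ is the Euclidean reference. So $m$ trajectories carry at most $mc^2$ nats about the edge. Fano's inequality gives $mc^2+\log2\ge\frac23\log\binom n2$.

**Part (ii).** We compare a distribution with a large random subsample of it. A related device gives lower bounds for estimating Wasserstein distances (Niles-Weed & Rigollet, 2022).

Split the $n=3r$ nodes into triples. Let $L^\star$ be the Laplacian of the graph that joins the first two nodes of each triple. Let $L^\circ$ be the Laplacian of the graph in which each triple is a triangle. Both graphs are admissible. Let $v_i$ equal $(1,-1,0)/\sqrt2$ on the $i$th triple and zero elsewhere. Then $L^\star v_i=2v_i$ and $L^\circ v_i=3v_i$.

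For a constant $s\ge1$, let $\nu_0$ be uniform on the points $s\sum_i\pm v_i$. Let $\nu_1$ be its image under (1) with generator $L^\star$. On this pair, a successful estimator must output $L^\star$.

Now fix $0<a<1$, draw $N=\lceil e^{ar}\rceil$ independent points $x_j$ from $\nu_0$, and let $\nu_0'$ be their empirical measure. Both pairs $(\nu_0,\nu_1)$ and $(\nu_0',\nu_1)$ satisfy the moment condition with $\sigma=O(s)$.

Fix any realization of $\nu_0'$ and any coupling $\pi$ of $\nu_0'$ with $\nu_1$. The vector $Y\sim\nu_1$ is centered and sub-Gaussian with variance proxy at most $s^2+1$. Hence
$$|\mathbb E_\pi X^\top Y|\le\mathbb E\max_j|x_j^\top Y|\le s\sqrt{2r(s^2+1)\log(2N)} .$$
We also have
$$J_\pi(L)=I(X;Y)-H(\nu_1)-\mathbb E_\pi\log q_L(Y|X),$$
where $I$ is mutual information and $H$ is differential entropy. Here $0\le I(X;Y)\le r\log2$, and $H(\nu_1)$ is within $r\log2$ of the entropy of $\mathcal N(0,k(L^\star))$. Both terms are $O(r)$ uniformly in $s$.

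Let $L\in\{L^\star,L^\circ\}$ have eigenvalue $\lambda\in\{2,3\}$ on the vectors $v_i$. Expanding the square in $\log q_L$ gives, uniformly in $\pi$,
$$J_\pi(L)=\frac{s^2r}2\Big[p(\lambda)\big(e^{-4}+e^{-2\lambda}\big)+O\big(s^{-2}+\sqrt{a+1/r}\big)\Big].$$
The main term in the bracket exceeds $8.1e^{-4}$ for $\lambda=2$ and is below $6.9e^{-4}$ for $\lambda=3$. Fix $s$ large and $a$ small. For large $r$, every realization of $(\nu_0',\nu_1)$ then satisfies $J(L^\star)>1.1\,J(L^\circ)$. On such a pair, a successful estimator must not output $L^\star$.

After averaging over the $x_j$, the law of $m$ samples from $\nu_0'$ is within total variation $m^2/N$ of $\nu_0^{\otimes m}$, because the two agree when no index $j$ is repeated. The samples from $\nu_1$ have the same law in both cases. The probabilities of outputting $L^\star$ differ by at least $1/3$, so $m\ge\sqrt{N/3}=e^{\Omega(n)}$. ∎
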